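# Identification of Switched Autoregressive Systems from Data with Colored, Heavy-Tailed Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** We identify the subsystems of a switched autoregressive model from one trajectory, when the switching is hidden and arbitrary and the law of the measurement noise is entirely unknown. The noise need only be stationary with summable strong mixing coefficients. It may be biased, colored, and without any finite moment. For almost every system, on a bounded trajectory driven by a sufficiently rich input, we attain the optimal rate $N^{-1/2}$ with no logarithmic loss. When the noise has enough moments, the estimate comes from one singular vector of a matrix of fixed size. Hojjatinia, Lagoa and Dabbene proved convergence, without a rate, for independent noise with known moments. For stable systems we also obtain the conclusion of their theorem with no noise model, and we treat process and measurement noise together.

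**Keywords:** switched systems, identification, colored noise, heavy tails, instrumental variables

## 1 Introduction

Switched linear models describe processes that move between several operating regimes. They are hard to identify because the active regime is usually not recorded; see [4] for an overview. For exact data, the algebraic method of Vidal, Soatto, Ma and Sastry [2,3] avoids this difficulty. It reads all the subsystems from the null vector of a matrix $\mathcal M_N$ of empirical moments.

Hojjatinia, Lagoa and Dabbene [1] carried this method over to large noisy data sets. Their main theorem gives a computable matrix $\widehat{\mathcal M}_N$ with $\widehat{\mathcal M}_N-\mathcal M_N\to0$ almost surely. For $n$ subsystems, it requires independent, identically distributed (iid) noise with $4n$ finite moments, and the moments used in the correction must be known. They propose a search over an unknown noise parameter, and observe that its solution need not be unique.

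Related methods also use a noise model. Adjusted least squares handles Gaussian noise whose covariance is known up to scale [5]. There is a bias correction for piecewise affine output-error models [6], and parametric noise filters are fitted in [7]. Recent errors-in-variables work concentrates on efficient fitting [8,9], with independent errors of known variance in [9]. Finite-sample rates are available when the switching is observed [10].

The closest results for an unknown noise law come from statistics. Gassiat, Le Corff and Lehéricy [11] identify a signal with two suitably dependent blocks from noise with independent blocks, and estimate its density at logarithmic rates. Their approach gives an almost parametric rate for the radius of a sphere [12]. Kitamura and Laage [13] identify static mixtures of regressions with unknown error laws. We know of no earlier consistency theorem for arbitrary hidden switching under colored noise of unknown law.

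This paper proves such a theorem, at the exact parametric rate. We remove three requirements of [1]: knowledge of the noise moments, their existence, and independence over time. We add a condition on the input, which cannot be dropped, and a reachability condition, which almost every system satisfies.

The method uses determinants in which the noise contributes only a scalar factor. The main work is to show that these determinants do not all vanish at a wrong model. This follows from a structural fact: the sum of the outputs of independent copies of a switched system, together with the inputs, determines the switching sequence of every copy.

Several ingredients are borrowed. Inputs are classical instruments [14], and exponential instruments appear in [15]. Cancelling an unknown characteristic function by cross-multiplication is the idea behind the contrast in [11]. The proofs use a counting argument in the spirit of analog compression [16], relatively independent joinings [17], and the lowest-order-term construction of de Boor and Ron [18].

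### 1.1 Paper Organization

Section 2 recalls the noiseless theory. Section 3 contains the two main theorems. Section 4 adds process noise, and Section 5 estimates $\mathcal M_N$ itself. Section 6 gives two examples of sharpness, and Section 7 concludes. The longer proofs are in the Appendix.

### 1.2 Notation

The imaginary unit is $\mathrm i$. For a finitely supported real sequence $\xi$, put $\langle\xi,y\rangle_k=\sum_l\xi_ly_{k+l}$. For the noise process $\eta$, put
$$\chi(\xi)=\mathrm E\,e^{\mathrm i\langle\xi,\eta\rangle_0},\qquad \alpha(l)=\sup|\mathrm P(E\cap E')-\mathrm P(E)\mathrm P(E')|,$$
where $E\in\sigma(\eta_k:k\le0)$ and $E'\in\sigma(\eta_k:k\ge l)$. The positive constants $C$ and $\kappa$ may depend on the system, its signals, the noise law and the design choices. They never depend on the sample size $N$.

## 2 The Noiseless Problem: A Review

A switched autoregressive (SAR) system has the form
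$$x_k=\theta_{\delta_k}^\top\phi_k,\qquad \phi_k=(x_{k-1},\dots,x_{k-n_a},u_{k-1},\dots,u_{k-n_b})^\top, \tag{1}$$
with input $u_k$, output $x_k$ and mode $\delta_k\in\{1,\dots,n\}$. Let $r_k=(x_k,\phi_k)\in\mathbb R^p$, where $p=n_a+n_b+1$. Let $t_j^*$ be the unit vector along $(-1,\theta_j)$, and let $H_j$ be the hyperplane orthogonal to it. Every $r_k$ lies in $H=\bigcup_jH_j$.

Let $\mathcal T$ be the set of $n$-tuples of unit vectors in $\mathbb R^p$, and let $\nu_n(r)$ list the monomials of degree $n$. For $t\in\mathcal T$, let $c(t)$ be the unit vector for which $c(t)^\top\nu_n(r)$ is a positive multiple of $\prod_jt_j^\top r$. Then $c_n=c(t^*)$ is a null vector of
$$\mathcal M_N=\frac1N\sum_{k=1}^N\nu_n(r_k)\nu_n(r_k)^\top. \tag{2}$$

Let $\mathcal T^*$ consist of the tuples obtained from $t^*$ by permutations and sign changes. We measure accuracy by
$$\operatorname{err}(t)=\operatorname{dist}(t,\mathcal T^*).$$
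The coefficients $\theta_j$ are smooth functions of $t$ near $\mathcal T^*$. Rates in probability and almost sure rates therefore carry over to them.

Finally, write (1) as $\phi_{k+1}=A_{\delta_k}\phi_k+Bu_k$, where the first row of $A_j$ is $\theta_j^\top$. The contribution of $(u_{k-T},\dots,u_{k-1})$ to $\phi_k$ is given by the response matrix $\Gamma_{k,T}$, where
$$\Gamma_{k,1}=B,\qquad \Gamma_{k+1,T+1}=[\,A_{\delta_k}\Gamma_{k,T}\;\;B\,]. \tag{3}$$

## 3 SAR Identification under Measurement Noise of Unknown Law

We observe $u_k$ and $y_k=x_k+\eta_k$ up to time $N$. Let $\tilde r_k$ be $r_k$ with $y$ in place of $x$.

**Assumption 1.**

- **a.** The integers $n,n_a,n_b\ge1$ are known, and the $\theta_j$ are distinct.
- **b.** Every mode has positive lower frequency in $\delta$.
- **c.** The sequences $u,\delta,x$ are deterministic, and $u,x$ are bounded.
- **d.** The noise is strictly stationary, and $\sum_l\alpha(l)<\infty$.
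- **e.** There are $K<\infty$ and a compactly supported probability measure $\lambda$ without atoms such that, for every $M$ and every bounded continuous $F\ge0$,
$$\limsup_N\frac1N\sum_{k=1}^NF(u_{k+1},\dots,u_{k+M})\le K^M\int F\,d\lambda^{\otimes M}.$$
- **f.** For some $T_0$, the matrix $\Gamma_{k,T_0}$ has full row rank for all $k>T_0$.

Parts a–c correspond to the setting of [1]. Random signals independent of the noise are covered by conditioning. The switching may depend on the state and on the whole input, including its future. No dwell time or stability of the subsystems is required.

Part d holds for every iid sequence, every finite moving average of one, and every stationary Gaussian ARMA process.

Part e holds almost surely if the conditional law of $u_k$ given the earlier inputs is at most $K\lambda$. To see this, apply the martingale strong law along residue classes modulo $M$, for a countable dense set of functions $F$. It thus covers bounded iid inputs without atoms, and any bounded input with an arbitrarily small independent uniform dither. The estimators use neither $K$ nor $\lambda$.

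Part f holds for all switching sequences once the coefficients avoid a proper algebraic set. Indeed, for $T_0=n_a+n_b$ and each of the finitely many mode words, $\det\Gamma_{k,T_0}$ is a polynomial in the coefficients. It equals $\pm1$ when every subsystem is $x_k=u_{k-n_b}$.

### 3.1 Problem Statement and Preliminary Results

**Problem 1.** Under Assumption 1, estimate $\theta_1,\dots,\theta_n$ from $u$ and $y$ alone.

A *probe* of size $d$ and width $L\ge1$ is a tuple $\pi=(\xi,\omega_1,\dots,\omega_d)$ of real sequences supported in $[-L,L]$. For functions $f=(f_1,\dots,f_d)$ on $\mathbb R^p$, define the $d\times d$ matrix
$$\widehat G_N(f,\pi)_{ab}=\frac1N\sum_{L<k<N-L}f_b(\tilde r_k)\,e^{\mathrm i\langle\xi,y\rangle_k+\mathrm i\langle\omega_a,u\rangle_k}. \tag{4}$$
Let $G_N(f,\pi)$ be the same matrix formed from $r_k$ and $x$. We use two families of functions.

- The *polynomial family* $f^c$ consists of the monomials of degree less than $n$, ordered by degree, followed by $c^\top\nu_n$.
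- The *exponential family* $f^{t,s}$, for $t\in\mathcal T$ and $s\in\mathbb R^n$, consists of the $2^n$ functions
$$e_I(r)=\exp\Big(\mathrm i\sum_{j\in I}s_jt_j^\top r\Big),\qquad I\subseteq\{1,\dots,n\}.$$

Let $\zeta_I=\zeta_I(t,s)$ be the coefficient sequence of the linear expression $\sum_{j\in I}s_jt_j^\top(\tilde r_k-r_k)=\langle\zeta_I,\eta\rangle_k$.

**Lemma 1.** If $\mathrm E|\eta_0|^n<\infty$, then
$$\det\mathrm E\widehat G_N(f^c,\pi)=\chi(\xi)^d\det G_N(f^c,\pi), \tag{5}$$
and this vanishes at $c=c_n$. Without any moment condition,
$$\det\mathrm E\widehat G_N(f^{t,s},\pi)=\Big(\prod_I\chi(\xi+\zeta_I)\Big)\det G_N(f^{t,s},\pi), \tag{6}$$
and this vanishes for $t\in\mathcal T^*$.

**Proof.** For a polynomial $g$ of degree at most $n$, the expectation $\mathrm E[g(r+\tilde r_k-r_k)e^{\mathrm i\langle\xi,\eta\rangle_k}]$ equals $\chi(\xi)g(r)$ plus a polynomial of lower degree. By stationarity it does not depend on $k$. So $\mathrm E\widehat G_N$ is $G_N$ times a triangular matrix with diagonal entries $\chi(\xi)$, which gives (5). At $c=c_n$ the last column of $G_N$ is zero.

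In (6), the expectation multiplies column $I$ by $\chi(\xi+\zeta_I)$. For $t\in\mathcal T^*$ the columns of $G_N$ are dependent, because
$$P_t(r):=\sum_I(-1)^{|I|}e_I(r)=\prod_j\big(1-e^{\mathrm is_jt_j^\top r}\big) \tag{7}$$
vanishes on $H$. ∎

We need a converse. Extend $(u,\delta,x)$ to negative times in any bounded way. The empirical distributions of its first $N$ shifts live on a compact sequence space. Call any weak subsequential limit $\mu$ a *limit law*.

Under $\mu$ the process is stationary and bounded. It satisfies (1) and the rank condition at all times, and every mode has positive probability. Moreover,
$$\operatorname{law}(u_1,\dots,u_M)\le K^M\lambda^{\otimes M}\quad\text{for all }M. \tag{8}$$
For continuous $f$, the matrices $G_N(f,\pi)$ converge along the subsequence to the corresponding expectation $G_\mu(f,\pi)$.

**Lemma 2.** Let $\mu$ be a limit law, and let $f_1,\dots,f_d$ be linearly independent as functions on $H$.

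1. If they are polynomials, then for some $L$ we have $\det G_\mu(f,\pi)\ne0$ on a dense open set of probes of width $L$.
2. If they are entire functions, the same holds for the family $f(\varepsilon\,\cdot)$, for each sufficiently small $\varepsilon>0$.

**Proof.** See Appendix A.1.

### 3.2 A Singular Vector Algorithm

For each size $d$ that we use, fix a list of pairs $(\pi_m,s_m)$, $m\ge1$, with all entries in $[-1,1]$ and with $\pi_m$ of width at most $m$. For every $L$, the listed pairs of width $L$ must be dense among all such pairs. A suitable enumeration of the rational pairs will do. Also fix integers $J_N\to\infty$, which may grow arbitrarily slowly.

The determinant of $\widehat G_N(f^c,\pi_m)$ is linear in $c$. Write it as $\hat v_m^\top c$ and set
$$\widehat{\mathcal K}_N=\sum_{m\le J_N}2^{-m}\operatorname{Re}\big(\overline{\hat v_m}\,\hat v_m^\top\big).$$
This matrix has the same size as $\mathcal M_N$.

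**Theorem 1.** Let Assumption 1 hold. Suppose that one of the following is true:

- $\alpha(l)=0$ for all large $l$, and $\mathrm E|\eta_0|^{2n}<\infty$;
- for some $q>2$, $\sum_l\alpha(l)^{1-2/q}<\infty$ and $\mathrm E|\eta_0|^{nq}<\infty$.

Then the output of Algorithm 1 satisfies
$$\mathrm E\operatorname{err}(\hat t)^2\le \frac CN,\qquad \operatorname{err}(\hat t)=O(N^{-1/2}\log^2N)\ \text{ a.s.}$$

**Proof.** See Appendix A.2.

**Algorithm 1.**

1. Compute $\widehat{\mathcal K}_N$.
2. Let $\hat c$ be a unit singular vector for its smallest singular value.
3. Return a minimizer $\hat t\in\mathcal T$ of $\|c(t)-\hat c\|$.

For fixed $n,n_a,n_b$, Step 1 takes $O(NJ_N^2)$ operations. The dimensions in Steps 2 and 3 do not depend on $N$.

### 3.3 An Algorithm That Needs No Moments

The exponential family is bounded, so it can be used with any noise. Put
$$\widehat\Phi_N(t)=\sum_{m\le J_N}2^{-m}\big|\det\widehat G_N(f^{t,s_m},\pi_m)\big|.$$
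Under very heavy tails this function oscillates rapidly, so we examine it on several grids at once. Fix a maximal $2^{-j}$-separated set $\mathcal N_j\subset\mathcal T$ for each $j\ge0$. Let $[t]_j$ be a point of $\mathcal N_j$ nearest to $t$, with ties broken by a fixed rule.

**Theorem 2.** Under Assumption 1 alone, the output of Algorithm 2 satisfies
$$\mathrm P\big(\operatorname{err}(\hat t)\ge zN^{-1/2}\big)\le Cz^{-4/(np+2)}\qquad\text{for all }N\text{ and all }z>0.$$
Moreover, $\operatorname{err}(\hat t)=O(N^{-1/2}\log^{np+2}N)$ almost surely.

**Proof.** See Appendix A.3.

**Algorithm 2.**

1. Let $h$ be the integer with $4^h\le N<4^{h+1}$.
2. For $t\in\mathcal N_h$, compute $\Psi(t)=\max_{0\le j\le h}2^j\,\widehat\Phi_N([t]_j)$.
3. Return a minimizer $\hat t$ of $\Psi$.

## 4 SARX Identification with Process and Measurement Noise

In [1], the two kinds of noise are treated separately. The conditions given there for process noise are verified for Gaussian noise, a stable system and independent switching. We allow both kinds at once:
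$$x_k=\theta_{\delta_k}^\top\phi_k+\epsilon_k,\qquad y_k=x_k+\eta_k.$$
The switched autoregressive exogenous (SARX) model of [1] is the case $\eta=0$.

**Assumption 2.** Parts a, b and f of Assumption 1 hold. The sequence $\delta$ and the initial state are deterministic, and for some $\rho<1$,
$$\|A_{\delta_{k+T-1}}\cdots A_{\delta_k}\|\le C\rho^T\quad\text{for all }k,T. \tag{9}$$
The processes $u,\epsilon,\eta$ are independent. The input is iid, bounded and without atoms. The process noise is iid with $2n+2$ finite moments, and $\eta$ is as in Theorem 1. Neither noise law is known.

**Theorem 3.** Under Assumption 2, run Algorithm 1 with probes whose $\xi$ is supported in $[-n_a,0]$, using a list that is dense among such probes at each width. Then both conclusions of Theorem 1 hold.

**Proof.** See Appendix A.4.

## 5 Estimating the Noiseless Matrix without a Noise Model

We return to the model of Section 3 and estimate the matrix (2) itself. For a sequence $z$ and a probe of width $L$, put
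$$F_N^z(\xi,\omega)=\frac1N\sum_{L<k<N-L}e^{\mathrm i\langle\xi,z\rangle_k+\mathrm i\langle\omega,u\rangle_k}.$$
Using the probes of size two, define the *misfit* of a sequence $x'$ as
$$\sum_{m\le J_N}2^{-m}\big|F_N^y(\xi_m,\omega_{m1})F_N^{x'}(\xi_m,\omega_{m2})-F_N^y(\xi_m,\omega_{m2})F_N^{x'}(\xi_m,\omega_{m1})\big|.$$

For an integer $R\ge2$, call $x'$ *$R$-admissible* if the following hold up to time $N$:

- it solves some system (1) with the given $n,n_a,n_b$ and input;
- its values and the coefficients of that system are bounded by $R$;
- its switching sequence satisfies (9) with $C=R$ and $\rho=1-1/R$.

Take the least $R$ for which an $R$-admissible $x'$ has misfit at most $N^{-1/3}$. Let $\widehat{\mathcal M}_N$ be the matrix (2) formed from any such $x'$, or zero if there is none.

**Theorem 4.** Under Assumption 1 and (9), $\widehat{\mathcal M}_N-\mathcal M_N\to0$ almost surely.

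**Proof.** See Appendix A.5.

## 6 Examples

**Example 1 (the rate is optimal).** Let the noise be iid standard Gaussian, and let its law and the switching be known. Multiply all input coefficients and initial outputs by $1+N^{-1/2}$. This multiplies $x$ by the same factor and preserves Assumption 1.

Some input coefficient is nonzero by part f, so the set of subsystems moves by order $N^{-1/2}$. The Kullback–Leibler divergence between the two data laws is $\frac1{2N}\sum_{k\le N}x_k^2$, which is bounded. By Le Cam's two-point argument, no estimator has error $o_{\mathrm P}(N^{-1/2})$ under both.

**Example 2 (the input condition cannot be dropped).** Take $n=2$ and $n_a=n_b=1$. Let $u_k$, $\sigma_k$ and $\sigma_k'$ be independent fair signs, and let $g_k$ be independent standard Gaussians. Compare
$$x_k=(3+\sigma_k)u_{k-1},\ \ \eta_k=2\sigma'_k+g_k\qquad\text{with}\qquad x_k=(3+2\sigma_k)u_{k-1},\ \ \eta_k=\sigma'_k+g_k.$$
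The gains are $\{2,4\}$ in the first system and $\{1,5\}$ in the second. In both, $y_k-3u_{k-1}$ is iid, independent of $u$, and distributed as $\sigma_k+2\sigma_k'+g_k$. So the data have the same law.

Almost every realization of $(u,\sigma)$ satisfies all of Assumption 1 except part e. An estimator consistent for all these realizations would, by dominated convergence, be consistent under both laws. This is impossible.

## 7 Concluding Remarks

Almost every switched autoregressive system can be identified at the parametric rate from a bounded trajectory, under arbitrary hidden switching and with no model of the noise. The constants come from compactness and are not explicit, and we report no simulations. Algorithm 2 and the estimator of Section 5 use exhaustive search. With process noise, our result requires switching that does not depend on the input or the state.

## References

1. S. Hojjatinia, C. M. Lagoa, F. Dabbene. Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets. arXiv:1908.11713. Journal version: *Int. J. Robust Nonlinear Control* 30, 2020.
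2. R. Vidal, S. Soatto, Y. Ma, S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. *IEEE CDC*, 2003.
3. Y. Ma, R. Vidal. Identification of deterministic switched ARX systems via identification of algebraic varieties. *HSCC*, 2005.
4. F. Lauer, G. Bloch. *Hybrid System Identification*. Springer, 2019.
5. K. Usevich, I. Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. arXiv:1412.2291.
6. M. Mejari, V. Breschi, D. Piga. Recursive bias-correction method for identification of piecewise affine output-error models. *IEEE Control Syst. Lett.*, 2020.
7. D. Piga, V. Breschi, A. Bemporad. Estimation of jump Box–Jenkins models. *Automatica*, 2020.
8. M. Sznaier, X. Zhang, O. Camps. Efficient identification of error-in-variables switched systems using a Riemannian embedding. *IEEE Trans. Autom. Control* 69, 2024.
9. Y. Gharehmohammadlou, M. K. Shirani Faradonbeh, M. Khosravi, D. Boob. Stochastic optimization for switch-system identification under errors-in-variables. arXiv:2611.33545.
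10. S. Shi, O. Mazhar, B. De Schutter. Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching. arXiv:2203.09862.
11. É. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. arXiv:2006.14226.
12. J. Capitao-Miniconi, É. Gassiat. Deconvolution of spherical data corrupted with unknown noise. *Electron. J. Stat.*, 2023.
13. Y. Kitamura, L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727.
14. T. Söderström, P. Stoica. *Instrumental Variable Methods for System Identification*. Springer, 1983.
15. H. J. Bierens. Consistent model specification tests. *J. Econometrics*, 1982.
16. Y. Wu, S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 2010.
17. H. Furstenberg. *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton, 1981.
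18. C. de Boor, A. Ron. On multivariate polynomial interpolation. *Constr. Approx.*, 1990.
19. Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.*, 1968.
20. R. J. Serfling. Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.*, 1970.

## Appendix

### A.1 Proof of Lemma 2

We first show that finitely many switching choices cannot keep a rich input on an algebraic constraint.

**Lemma 3.** Let $(U_k,w_k,S_k)_{k\in\mathbb Z}$ be stationary, with $w_k$ finite-valued, $S_k$ a bounded vector, and
$$S_{k+1}=\mathsf A_{w_k}S_k+\mathsf B_{w_k}U_k.$$
Suppose that $U_k\in\mathbb R^e$ and $\operatorname{law}(U_1,\dots,U_M)\le K_1^M\lambda^{\otimes eM}$ for all $M$. Let $\mathcal R_T$ be the range of the random matrix that gives the contribution of $(U_{-T},\dots,U_{-1})$ to $S_0$. Then, for every polynomial $g$ and every $T$, almost surely on the event $\{g(S_0)=0\}$ the polynomial $g$ vanishes on $S_0+\mathcal R_T$.

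**Proof.** Grouping time into blocks of length $T$ reduces the claim to $T=1$. Put $g_k(v)=g(\mathsf A_{w_k}S_k+\mathsf B_{w_k}v)$, and fix a norm on the polynomials in $v$ of degree at most $\deg g$.

If the claim fails, there are $\gamma,\beta>0$ such that each event
$$E_k=\{g_k(U_k)=0,\ \|g_k\|\ge2\gamma\}$$
has probability $2\beta$. Then, with probability at least $\beta$, at least $\beta M$ of $E_1,\dots,E_M$ occur.

Define
$$\psi(\varepsilon)=\sup_{\|g'\|\ge\gamma}\lambda^{\otimes e}\{|g'|\le\varepsilon\}.$$
By scaling, the supremum may be taken over the compact sphere $\|g'\|=\gamma$. Since $\lambda$ has no atoms, Fubini's theorem shows that a nonzero polynomial has a null zero set. Compactness and the reverse Fatou lemma then give $\psi(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $0<\varepsilon<\min(\gamma,1)$. Replace $S_1$ by a point within distance $\varepsilon\Lambda^{-M}$, and rerun the recursion with the same modes and inputs. If $\Lambda$ is large enough, independently of $M$ and $\varepsilon$, the resulting polynomials $g_k'$ satisfy
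$$\|g_k'-g_k\|\le\varepsilon,\qquad |g_k'(U_k)-g_k(U_k)|\le\varepsilon\qquad(1\le k\le M).$$
The replacement can be taken from a fixed net of at most $C(\Lambda^M/\varepsilon)^{\dim S}$ points.

Now fix a net point, a word $w_1,\dots,w_M$, and a set of at least $\beta M$ times. Each $g_k'$ is then a function of $U_1,\dots,U_{k-1}$. Consider the inputs for which $\|g_k'\|\ge\gamma$ and $|g_k'(U_k)|\le\varepsilon$ at all the chosen times. By Fubini's theorem, they have $\lambda^{\otimes eM}$-measure at most $\psi(\varepsilon)^{\beta M}$.

A union bound over the three choices gives
$$\beta\le C\varepsilon^{-\dim S}\big(C'\psi(\varepsilon)^\beta\big)^M,$$
with $C,C'$ independent of $\varepsilon$ and $M$. Choose $\varepsilon$ with $C'\psi(\varepsilon)^\beta<1$. Letting $M\to\infty$ gives a contradiction. ∎

**Lemma 4.** Let $u^1,\dots,u^d$ be independent inputs satisfying (8). For each $a$, let $x^a$ and $x'^a$ be bounded solutions of two systems (1) of the same orders, both driven by $u^a$. Suppose that all inputs, modes and outputs are jointly stationary, and that $\sum_ax^a=\sum_ax'^a$ almost surely. Then $\Gamma^a_{k,T}=\Gamma'^a_{k,T}$ almost surely, for all $a,k,T$.

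**Proof.** Apply Lemma 3 to the state $(\phi^a,\phi'^a)_{a\le d}$ and the polynomial $g=\|\sum_a(\phi^a-\phi'^a)\|^2$. Almost surely, $\sum_a(\Gamma^a_{k,T}-\Gamma'^a_{k,T})v^a=0$ for all vectors $v^1,\dots,v^d$. ∎

We now prove Lemma 2. Work under $\mu$, and let $\mathcal G=\sigma(u_k,\delta_k:k\in\mathbb Z)$.

**Step 1. A polynomial $f$ with $\mathrm E[f(r_0)\mid\mathcal G]=0$ vanishes on $H$.**

Put $\bar\phi_k=\mathrm E[\phi_k\mid\mathcal G]$ and $\Sigma^l_k=\mathrm E[(\phi_k-\bar\phi_k)^{\otimes l}\mid\mathcal G]$ for $1\le l\le\deg f$. These variables are bounded and jointly stationary with $(u,\delta)$. They satisfy
$$\bar\phi_{k+1}=A_{\delta_k}\bar\phi_k+Bu_k,\qquad\Sigma^l_{k+1}=A_{\delta_k}^{\otimes l}\Sigma^l_k.$$
Fix a mode $j$, put $f^{(j)}(\phi)=f(\theta_j^\top\phi,\phi)$, and define
$$g(\phi,\Sigma)=f^{(j)}(\phi)+\sum_{l\ge1}\frac1{l!}\nabla^lf^{(j)}(\phi)\cdot\Sigma^l.$$
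By Taylor's formula, $g(\bar\phi_0,\Sigma_0)=0$ on $\{\delta_0=j\}$, an event of positive probability. Lemma 3 and the rank condition show that $g(\cdot,\Sigma_0)$ is the zero polynomial almost surely on this event. If $f^{(j)}$ were nonzero, its top-degree part would also be that of $g(\cdot,\Sigma_0)$. Hence $f^{(j)}=0$ for every $j$.

**Step 2. The variables $\bar f_b=\mathrm E[f_b(r_0)\mid\mathcal G]$ are linearly independent, after rescaling in part 2.**

For polynomials this is Step 1. For entire functions, define the leading term of a nonzero $g\in\operatorname{span}f$ as its lowest homogeneous Taylor term that does not vanish identically on $H$. The degree of this term filters the span. Choose a basis $g_b$ adapted to the filtration, with leading terms $g_b^\circ$ of degrees $l_b$.

Leading terms of equal degree are independent on $H$ by construction. Since $H$ is a cone, homogeneity makes all the $g_b^\circ$ independent on $H$. Also $\varepsilon^{-l_b}g_b(\varepsilon r)\to g_b^\circ(r)$ uniformly on bounded subsets of $H$. The Gram determinant of the conditional expectations of these functions therefore has a positive limit, by Step 1. So the claim holds for $f(\varepsilon\,\cdot)$ when $\varepsilon$ is small, and we rename this family $f$.

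**Step 3. A sum of independent copies determines their modes.**

Take $d$ independent copies $(u^a,\delta^a,x^a)$ with law $\mu$. Put $Z=\sum_ax^a$, and let $\mathcal H$ be generated by the whole sequences $Z,u^1,\dots,u^d$.

Given $\mathcal H$, draw a conditionally independent copy $(\delta'^a,x'^a)_{a\le d}$ of $(\delta^a,x^a)_{a\le d}$. The enlarged process is stationary because $\mathcal H$ is shift-invariant, and $\sum_ax'^a=Z$. Lemma 4 and (3) give
$$(A_{\delta^a_k}-A_{\delta'^a_k})\Gamma^a_{k,T_0}=0.$$
Since $\Gamma^a_{k,T_0}$ has full row rank and the $\theta_j$ are distinct, $\delta^a=\delta'^a$ almost surely. Two conditionally independent copies agree almost surely only if their conditional law is a point mass. Thus every $\delta^a$ is $\mathcal H$-measurable, up to null sets.

**Step 4. Conclusion.**

Let $W=\det[f_b(r_0^a)]_{a,b}$. By independence of the rows,
$$\det G_\mu(f,\pi)=\mathrm E\Big[W\exp\Big(\mathrm i\langle\xi,Z\rangle_0+\mathrm i\sum_a\langle\omega_a,u^a\rangle_0\Big)\Big].$$
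Suppose that this vanishes for all probes of all widths. Fourier uniqueness and martingale convergence give $\mathrm E[W\mid\mathcal H]=0$. By Step 3,
$$0=\mathrm E\big[W\mid (u^a,\delta^a)_{a\le d}\big]=\det[\bar f_b^{\,a}]_{a,b}.$$
By Andréief's identity, the expected squared modulus of the last determinant is $d!$ times the Gram determinant of the $\bar f_b$. This is positive by Step 2, a contradiction.

So, for some width, $\det G_\mu(f,\pi)$ is not identically zero. It is real-analytic in $\pi$ because the signals are bounded. It is therefore nonzero on a dense open set. ∎

### A.2 Proof of Theorem 1

We use two standard inequalities.

- **Davydov [19].** If $X$ and $Y$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\operatorname{Cov}(X,Y)|\le C\alpha^{1-2/q}\|X\|_q\|Y\|_q$ for $2<q\le\infty$.
- **Serfling [20].** If, for every $M$, all sums of $M$ consecutive terms of a centered sequence have second moment at most $vM$, then the largest modulus of the first $M$ partial sums has second moment at most $vM(\log_22M)^2$.

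**Fluctuations.** The $k$th summand in (4) depends only on $\eta_{k-L-n_a},\dots,\eta_{k+L}$. For monomials of degree at most $n$, any sum of $M$ consecutive summands thus has variance at most $CLM$. This follows from finite dependence in the first case of the theorem, and from Davydov's inequality in the second.

Let $\Delta_{m,N}$ be the norm of the array of centered averages (4), for the probe $\pi_m$ and all these monomials. Then, for $h\ge1$,
$$\mathrm E\Delta_{m,N}^2\le \frac{Cm^2}N,\qquad \mathrm E\max_{4^h\le N<4^{h+1}}\Delta_{m,N}^2\le Cm^2h^24^{-h}. \tag{10}$$
Taking $q=\infty$ gives the same bounds for any fixed number of functions bounded by one. These hold uniformly in the functions and need only Assumption 1.

Let $\widehat V$ have rows $2^{-m/2}\hat v_m^\top$ for $m\le J_N$, so that $c^\top\widehat{\mathcal K}_Nc=\|\widehat Vc\|^2$ for real $c$. Define $V$ in the same way from $\det\mathrm E\widehat G_N$. Put $\mathcal E_N^2=\sum_m2^{-m/d}\Delta_{m,N}^2$.

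The expected entries are uniformly bounded, so each determinant changes by at most $C(\Delta_{m,N}+\Delta_{m,N}^d)$. Hence
$$\|\widehat V-V\|\le C(\mathcal E_N+\mathcal E_N^d). \tag{11}$$
By (10), $\mathrm E\,\mathcal E_N^2\le C/N$. Markov's inequality and the Borel–Cantelli lemma give $\mathcal E_N=O(N^{-1/2}\log^2N)$ almost surely.

**A singular value gap.** Lemma 1 gives $Vc_n=0$. We claim that $\|Vc\|\ge\kappa$ for all real unit vectors $c\perp c_n$ and all large $N$.

Otherwise, compactness and (5) yield a limit law $\mu$ and a unit vector $c\perp c_n$ such that
$$\chi(\xi_m)^d\det G_\mu(f^c,\pi_m)=0\quad\text{for every }m. \tag{12}$$
A polynomial of degree at most $n$ that vanishes on $H$ is divisible by all $n$ linear forms, so it is a multiple of $c_n^\top\nu_n$. Thus $f^c$ is independent on $H$. By Lemma 2, the determinant is nonzero at probes of a fixed width arbitrarily close to zero, where also $\chi\neq0$. Continuity and density of the list contradict (12).

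**The subsystems.** We have $\|\widehat V\hat c\|\le\|\widehat Vc_n\|\le\|\widehat V-V\|$, so $\|V\hat c\|\le2\|\widehat V-V\|$. The gap, (11) and boundedness of $\hat c$ give $\min_\pm\|\hat c\pm c_n\|\le C\mathcal E_N$. Both $\pm c_n$ lie in $c(\mathcal T)$, so $c(\hat t)$ satisfies the same bound with twice the constant. It remains to prove
$$\operatorname{err}(t)\le C\min_\pm\|c(t)\pm c_n\|.$$

By unique factorization, the right side vanishes only on $\mathcal T^*$. By compactness, it suffices to show that $c(\cdot)$ has injective differential there. If a tangent vector $\dot t$ is in the kernel, then $\sum_j(\dot t_j^\top r)\prod_{l\ne j}t_l^\top r$ is a multiple of $\prod_lt_l^\top r$. Restricting to $t_j^\perp$ shows that $\dot t_j$ is parallel to $t_j$. It is also orthogonal to $t_j$, so it is zero. Small values of $N$ are absorbed into $C$. ∎

### A.3 Proof of Theorem 2

Define $\Phi_N$ like $\widehat\Phi_N$, with $\det\mathrm E\widehat G_N$ in place of $\det\widehat G_N$.

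**Step 1. For all large $N$ and all $t\in\mathcal T$,**
$$\kappa\operatorname{err}(t)\le\Phi_N(t)\le C\operatorname{err}(t). \tag{13}$$

The upper bound follows from (6), since $|\chi|\le1$ and $\det G_N$ is uniformly Lipschitz in $t$ and zero on $\mathcal T^*$.

If the lower bound fails, there are $t^N\notin\mathcal T^*$ with $\Phi_N(t^N)/\operatorname{err}(t^N)\to0$ along a subsequence. We may assume that $t^N\to t$ and that the subsequence has a limit law $\mu$. In each of two cases we find a family that is independent on $H$.

*Case 1: $t\notin\mathcal T^*$.* Some true hyperplane differs from every $t_j^\perp$. It contains a point $r$ with $t_j^\top r\ne0$ for all $j$. Choose $s$ with $s_jt_j^\top r=2^j$. On the line through $r$, the $e_I$ are exponentials with distinct frequencies. Hence $f=f^{t,s}$ is independent on $H$.

*Case 2: $t\in\mathcal T^*$.* We may assume that $(t^N-t)/\|t^N-t\|$ tends to a nonzero tangent vector $\dot t$. Replacing $e_\emptyset$ by the function (7) leaves the determinant unchanged. Let $\dot P$ be the derivative of $P_t$ in the direction $\dot t$, and put $f=(\dot P,(e_I)_{I\ne\emptyset})$, with the $e_I$ taken at $t$. Since $P_t=0$ on $H$, for every $(\pi,s)$ we have
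$$\det G_N(f^{t^N,s},\pi)/\operatorname{err}(t^N)\to\det G_\mu(f,\pi).$$

Choose $r^j\in t_j^\perp$ outside the other hyperplanes, with $\dot t_j^\top r^j\ne0$ whenever $\dot t_j\ne0$. Choose $s$ with nonzero entries such that, for each $j$, the numbers $s_lt_l^\top r^j$, $l\ne j$, have distinct subset sums. This excludes only finitely many hyperplanes of values of $s$. On the line through $r^j$,
$$\dot P(\tau r^j)=-\mathrm i\tau s_j(\dot t_j^\top r^j)\prod_{l\ne j}\big(1-e^{\mathrm i\tau s_lt_l^\top r^j}\big).$$

Suppose that $\beta\dot P+\sum_I\gamma_Ie_I=0$ on $H$, with $\gamma_\emptyset=0$. The functions $e^{\mathrm iv\tau}$ and $\tau e^{\mathrm iv\tau}$, for distinct $v$, are linearly independent. So $\beta\,\dot t_j^\top r^j=0$ for every $j$, and $\gamma_I+\gamma_{I\cup\{j\}}=0$ whenever $j\notin I$. It follows that $\beta=0$ and that all $\gamma_I=0$. Hence $f$ is independent on $H$.

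In both cases, $f(\varepsilon\,\cdot)$ is the same family with $\varepsilon s$ in place of $s$. Take $\varepsilon$ so small that Lemma 2 applies, $\varepsilon s\in(-1,1)^n$, and $\chi(\zeta_I(t,\varepsilon s))\ne0$ for all $I$. Some probe close to zero then makes
$$\Big(\prod_I\chi(\xi+\zeta_I)\Big)\det G_\mu(f,\pi)$$
nonzero at $\varepsilon s$. This expression is continuous in $(\pi,s)$, so it is nonzero at a listed pair $(\pi_m,s_m)$. The $m$th term of $\Phi_N(t^N)/\operatorname{err}(t^N)$ then has a positive limit. This contradiction proves (13).

**Step 2. The search over grids.**

Put $\Delta(t)=|\widehat\Phi_N(t)-\Phi_N(t)|$. All matrix entries are bounded by one, so (10) gives $\sup_t\|\Delta(t)\|_2\le\sigma$ with $\sigma=C2^{-h}$. Let $R$ exceed a sufficiently large constant, and in particular both $2$ and the diameter of $\mathcal T$.

For $t^\circ=[t^*]_h$ and $j\le h$, we have $\operatorname{err}([t^\circ]_j)\le2^{1-j}$. By (13),
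$$\Psi(\hat t)\le\Psi(t^\circ)\le C+\sum_{j\le h}2^j\Delta([t^\circ]_j).$$
Thus $\Psi(\hat t)\le\kappa R/4$ outside an event of probability at most $C4^h\sigma^2/R^2$.

Suppose that this bound holds, but $\operatorname{err}(\hat t)\ge2R^{1+np/2}2^{-h}$. Let $j$ be the least integer with $2^j\operatorname{err}(\hat t)\ge R$. Then $j\ge1$ and $2^j\operatorname{err}(\hat t)<2R$, so $2^j\le2^hR^{-np/2}$. The point $t'=[\hat t]_j$ satisfies
$$R/2\le2^j\operatorname{err}(t')\le3R.$$
By (13), $2^j\Phi_N(t')\ge\kappa R/2$, whereas $2^j\widehat\Phi_N(t')\le\kappa R/4$. Hence $\Delta(t')\ge\kappa R2^{-j}/4$.

A volume bound shows that at most $CR^{np}$ points of $\mathcal N_j$ lie within $3R2^{-j}$ of $\mathcal T^*$. By Chebyshev's inequality, the probability that such a pair $(j,t')$ exists is at most
$$\sum_{j:\ 2^j\le2^hR^{-np/2}}CR^{np}\,\frac{4^j\sigma^2}{R^2}\le\frac{C4^h\sigma^2}{R^2}.$$
Altogether,
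$$\mathrm P\big(\operatorname{err}(\hat t)\ge2R^{1+np/2}2^{-h}\big)\le C4^h\sigma^2/R^2. \tag{14}$$
Setting $z=4R^{1+np/2}$ proves the tail bound. Small $z$ and small $N$ are absorbed into $C$.

For the almost sure bound, replace $\Delta(t)$ by its maximum over $4^h\le N<4^{h+1}$. By (10) we may take $\sigma=Ch2^{-h}$, and (14) then bounds the probability of failure for any $N$ in this range. With $R=h^2$ these probabilities are summable. The Borel–Cantelli lemma completes the proof. ∎

### A.4 Proof of Theorem 3

Put $r_k=(x_k-\epsilon_k,\phi_k)\in H$. Regard $\xi$ as a vector in $\mathbb R^p$ with zero input coordinates, so that $\langle\xi,y\rangle_k=\xi^\top\tilde r_k$. By (9), the moments of $r_k$ of order $2n+2$ are uniformly bounded. We check the three facts used in A.2.

**Cancellation of the noise.** The vector $\tilde r_k-r_k$ is independent of $(r_k,u)$, and its law does not depend on $k$. Let $\chi$ now be its characteristic function. Let $G_N$ be the expectation of (4) with $r_k$ in place of $\tilde r_k$, in the exponent as well. The proof of (5) then applies unchanged.

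**Fluctuations.** Consider a sum of $M$ consecutive summands in (4). Its conditional variance given $(u,\epsilon)$ has expectation at most $CLM$, as in A.2.

For its conditional mean, resample one pair $(u_l,\epsilon_l)$. The conditional mean of the $k$th summand is unchanged if $k<l-L$. It changes by at most $C$ in $L^2$ if $|k-l|\le L$. If $k>l+L$, it changes by at most $C\rho^{k-l}$ in $L^2$. This last bound follows from (9) and Hölder's inequality, because the gradient of the summand grows with degree at most $n$.

The Efron–Stein inequality bounds the variance by the sum over $l$ of the squared $L^2$ changes of the sum, which is at most $CL^2M$. Hence (10) holds.

**The gap.** Let $\mu$ be a subsequential weak limit of the law of $(u,\delta,r)$ seen from a uniformly chosen time in $\{1,\dots,N\}$. The moment bounds give tightness and $G_N\to G_\mu$.

Put $v=(u_{-T_0},\dots,u_{-1})$. Then $r_0=Qv+z$, where the matrix $Q$ takes finitely many values, $\operatorname{range}Q=H_{\delta_0}$, $z\in H_{\delta_0}$, and $(Q,z)$ is independent of $v$. These properties hold at each time $k>T_0$ and pass to the limit.

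Let $Q'$ range over the values of $Q$ that have positive probability. They differ only in their output rows. We can therefore choose a small $\xi$ for which the vectors $Q'^\top\xi$ are distinct, $\chi(\xi)\ne0$, and all the numbers $\mathrm E[1_{Q=Q'}e^{\mathrm i\xi^\top z}]$ are nonzero.

Let $g$ be a polynomial of degree at most $n$ with $\mathrm E[g(r_0)e^{\mathrm i\xi^\top r_0+\mathrm i\omega^\top v}]=0$ for all small $\omega$. By analyticity and Fourier uniqueness,
$$\sum_{Q'}e^{\mathrm i\xi^\top Q'v'}\,\mathrm E\big[1_{Q=Q'}e^{\mathrm i\xi^\top z}g(Q'v'+z)\big]=0$$
for all $v'$ in the support of $v$. This support is a product of uncountable compact sets, so the identity holds for all $v'$.

The frequencies are distinct, so each polynomial coefficient vanishes. Since $z\in\operatorname{range}Q'$, its top-degree part is a nonzero multiple of that of $g(Q'v')$. Thus $g$ vanishes on $H$.

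Consequently, for a unit vector $c\perp c_n$, the $d$ functions of $\omega$ obtained from $f^c$ are linearly independent near zero. Some small $\omega_1,\dots,\omega_d$ therefore make $\det G_\mu(f^c,\pi)\ne0$. By continuity and density, this contradicts (12). The rest of A.2 is unchanged. ∎

### A.5 Proof of Theorem 4

We have $\mathrm EF_N^y(\xi,\omega)=\chi(\xi)F_N^x(\xi,\omega)$. By (10) and the Borel–Cantelli lemma, almost surely $F_N^y-\chi F_N^x\to0$ at every listed probe, and the true output has misfit $O(N^{-1/2}\log^2N)$. Fix such an outcome. The true output is $R_0$-admissible for some fixed $R_0$, so the selected $x'$ is eventually $R_0$-admissible too.

Take any subsequence. Pass to a further one along which the selected coefficients converge, and the empirical laws of the true and selected trajectories converge to $\mu$ and $\mu'$. Both limits are stationary laws of bounded solutions of systems (1), and both satisfy (8) and (9).

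The misfit tends to zero, so at every listed probe
$$\chi(\xi)\big[F_\mu(\xi,\omega_1)F_{\mu'}(\xi,\omega_2)-F_{\mu'}(\xi,\omega_1)F_\mu(\xi,\omega_2)\big]=0,$$
where $F_\mu$ and $F_{\mu'}$ are the joint characteristic functions of output and input. At each width, $\chi\ne0$ near zero. By density and analyticity, the bracket vanishes identically.

It follows that two triples have the same law: $(u^1,u^2,x^1+x'^2)$ under $\mu\otimes\mu'$, and $(u^1,u^2,x'^1+x^2)$ under $\mu'\otimes\mu$. Couple the two processes conditionally independently over this common triple. The coupling is stationary, and $x^1+x'^2=x'^1+x^2$.

Lemma 4 gives $\Gamma^1_{k,T}=\Gamma'^1_{k,T}$ for all $k$ and $T$. By (9) and boundedness,
$$\phi^1_k=\lim_{T\to\infty}\Gamma^1_{k,T}(u^1_{k-T},\dots,u^1_{k-1})^\top=\phi'^1_k.$$
So $(u,x)$ has the same law under $\mu$ and $\mu'$, and $\widehat{\mathcal M}_N-\mathcal M_N\to0$ along the further subsequence. The first subsequence was arbitrary, which proves the theorem. ∎
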